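# Counterfactuals that compose: a characterisation of Gaussian dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventional distributions usually leave counterfactuals undetermined. We ask for which classes of mechanisms this gap can be closed compatibly with composition. The classes considered consist of Markov kernels between standard Borel spaces and are closed under composition, copying, discarding and conditioning. A *counterfactual rule* on such a class assigns to each kernel a joint law for its outputs in two worlds, so that composite kernels receive composite laws.

Consider a joint distribution with positive density relative to the product of its marginals. We prove that it occurs in a class with such a rule if and only if it becomes jointly Gaussian when each variable is reduced to a sufficient statistic, possibly of infinite dimension. On these statistics, and outside a null set of inputs, the rule must be that of a linear model with additive noise. No linear structure, continuity or moment condition is assumed.

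It follows that, if every mechanism in the class has a functional representation within the class, one positive distribution not of this form suffices to make some unconfounded counterfactual unidentifiable.

## 1 Introduction

An experiment reveals the distribution of an outcome under each treatment. A counterfactual also involves the joint distribution of the outcomes under different treatments. To obtain it one restricts the admissible mechanisms or adopts a convention for coupling the outcomes.

**Counterfactuals and composition.** Lorenz and Tull [1] define causal models and their counterfactuals in categories with copying, discarding and conditioning. Their identification procedure consists of rewrites and is sound in any such category. Non-identifiability depends on the category, which must contain enough maps to build two models that agree on experiments and differ on a counterfactual. They leave the required conditions open [1, Sec. 8.2.3].

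The first case of this question concerns a single unconfounded mechanism. In which categories do mechanisms determine their counterfactuals? Linear Gaussian models give one example.

The same framework suggests a test for conventions. Causal models with inputs compose, and each has an overall channel [1, Sec. 5.2]. A convention that reads counterfactuals off channels should give the same answer whether we apply it to this overall channel or to its parts. We show that the two questions have a common answer.

**Prior work.** Shpitser and Pearl [2] study counterfactual identification with unrestricted mechanisms. In that setting, the models whose interventional distributions determine all counterfactuals form a set of measure zero [3] and a meagre set [4]. These theorems do not say which restricted classes close the gap.

Many sufficient restrictions are known. They use bijective mechanisms [5], cocycles [6], triangular monotone maps [7] or heterogeneity across covariates [8]. Conventions include the Gumbel-max coupling [9] and transport maps, whose agreement with causal assumptions is examined by De Lara and Ganassali [10]. De Lara [11] describes the freedom in choosing counterfactuals for a fixed causal Bayesian network. To our knowledge, the distributions that admit a choice compatible with composition and conditioning have not been characterised.

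Our proof is related to the classical characterisations of the normal law by independent linear forms [12], and to Ferguson's study of exponential families that are also location families [13]. Those results start from variables in a vector space. Here the linear structure has to be constructed.

**This work.** We consider categories of Markov kernels on standard Borel spaces that are closed under conditioning. Call a distribution *positive* if it is equivalent to the product of its marginals. We show the following.

- A positive distribution occurs in such a category with a compositional counterfactual rule exactly when its dependence is carried by jointly Gaussian statistics (Theorems 7 and 8).
- For a positive distribution of two variables, the rule acts on these statistics by keeping an additive noise fixed, outside a null set of inputs (Theorem 9).
- In the presence of a rule, the conditional laws given two values of a discrete variable, both of positive probability, are equal or mutually singular (Corollary 10).
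- If every mechanism has a functional representation in the category, then a rule exists exactly when mechanisms determine counterfactuals (Proposition 5). When this fails, a treatment with no effect in distribution can change the outcome with probability arbitrarily close to one (Corollary 11).

The results concern distributions with a density relative to the product of their marginals. We do not classify singular distributions.

### 1.1 Outline and gentle overview

Consider the channel that takes a bit $a$, tosses a fair coin $Z$, and returns $Z$ together with $X=a\wedge Z$. There are two ways to draw it as a causal model.

In the first, the coin is tossed and then $X$ is computed. The coin is shared between worlds, so $Z_{a=0}=X_{a=1}$.

In the second, $X$ is drawn first, and then $Z$ is drawn from its conditional law given $(a,X)$. At $a=0$ this second step uses only its own noise, so $Z_{a=0}$ is independent of $X_{a=1}$.

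The two models have the same overall channel, and no choice of functional mechanisms makes their counterfactuals agree. The reason is that the information which $X$ carries about $Z$ depends on $a$.

Section 2 gives the setup, and Section 3 shows that a compositional rule always forbids such dependence. Section 4 states the main results. Section 5 applies the prohibition to a sample from a posterior given several observations. Changing an observation must then translate all log-likelihood ratios, and this forces them to be Gaussian. Three longer proofs are in the appendices.

## 2 The categorical setup

A *channel* $c\colon X\to Y$ is a Markov kernel between nonempty standard Borel spaces, and $c(x)$ is its output law at $x$. A *state* is a channel from the one-point space. Borel functions are regarded as deterministic channels. We use the same letter for a space and for a random variable with values in it.

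**Definition 1.** A *theory* $\mathbf C$ is a collection of spaces, closed under finite products, together with a collection of channels between them. The channels include identities, swaps, copying and discarding, and are closed under sequential and parallel composition. Distinct objects may have the same underlying space.

The theory *has conditioning* if for each $c\colon A\to Y\otimes Z$ in $\mathbf C$ there is an $r\colon A\otimes Z\to Y$ in $\mathbf C$ such that, for every $a$, the kernel $r(a,\cdot)$ is a conditional law of $Y$ given $Z$ under $c(a)$.

This is conditioning in the sense of Cho and Jacobs [14] and Fritz [15], which also applies to continuous variables. It makes a conditional an admissible mechanism. It does not assert that the conditional describes the causal order of the system from which it was computed.

A *distribution of* $\mathbf C$ is a law $c(\theta)$, where $c\colon\Theta\to X_1\otimes\dots\otimes X_n$ is in $\mathbf C$ and $\theta\in\Theta$. We write $X_{-i}$ for the variables other than $X_i$.

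**Definition 2.** A law $\omega$ on $X_1\times\dots\times X_n$ is

- *dominated* if it is absolutely continuous with respect to the product of its marginals;
- *positive* if it is equivalent to that product;
- *essentially Gaussian* if there are Borel maps $S_i\colon X_i\to\mathbb R^{d_i}$, with $0\le d_i\le\infty$, such that $(S_1(X_1),\dots,S_n(X_n))$ is jointly Gaussian and $X_i\perp\!\!\!\perp X_{-i}\mid S_i(X_i)$ for each $i$.

Thus an essentially Gaussian law is obtained by drawing a Gaussian vector $(S_1,\dots,S_n)$ and then drawing the $X_i$ independently, each given its own $S_i$. Degenerate Gaussians are allowed.

**Example 3.** The channels $x\mapsto Mx+U$ between Euclidean spaces, with $M$ linear and $U$ Gaussian, form a theory $\mathbf{Gauss}$ with conditioning [15]. Allowing $U$ to have any law gives a larger theory $\mathbf{Lin}$.

## 3 Compositional counterfactuals

### 3.1 Definition

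**Definition 4.** A *counterfactual rule* on a theory $\mathbf C$ assigns to each $c\colon X\to Y$ in $\mathbf C$ a channel $\hat c\colon X\times X\to Y\times Y$ such that:

- **(R1)** $\hat c(x,x')$ has marginals $c(x)$ and $c(x')$;
- **(R2)** $\hat c(x,x)$ is concentrated on the diagonal;
- **(R3)** $\widehat{d\circ c}=\hat d\circ\hat c$ and, up to reordering wires, $\widehat{c\otimes d}=\hat c\otimes\hat d$.

We read $\hat c(x,x')$ as the joint law of the potential outcomes $(Y_x,Y_{x'})$. The channel $\hat c$ need not belong to $\mathbf C$, and one outcome need not determine the other. By (R1), a function $f$ has $\hat f=f\times f$. By (R2), the value of a state is shared between the worlds.

### 3.2 Relation to identifiability

A *functional dilation* of $c\colon X\to Y$ consists of a function $f\colon X\otimes U\to Y$ and a state of $U$, both in $\mathbf C$, such that $f(x,U)$ has law $c(x)$ for every $x$. Call $\mathbf C$ *functional* if each of its channels has one.

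**Proposition 5.** *For a functional theory with conditioning, the following are equivalent.*

1. *Any two functional dilations of a channel give the same law to $(f(x_1,U),\dots,f(x_k,U))$, for all $k$ and all $x_1,\dots,x_k$.*
2. *Suppose a channel discards its input and then prepares a state of $\mathbf C$. Then each of its functional dilations satisfies $f(x,U)=f(x',U)$ almost surely, for all $x,x'$.*
3. *The theory has a counterfactual rule.*

Condition 1 says that a causal Bayesian network in $\mathbf C$ determines the parallel worlds distributions of every functional model underlying it. Condition 2 excludes influence that is washed out by noise, as discussed in [1, Sec. 3.4].

*Proof.* $1\Rightarrow3$. Let $\hat c(x,x')$ be the law of $(f(x,U),f(x',U))$ for any dilation. A composite of dilations with independent noises is a dilation of the composite, which gives (R3).

$3\Rightarrow2$. Applying (R3) to a dilation shows that $\hat c(x,x')$ is the law of $(f(x,U),f(x',U))$. If $c$ discards its input and prepares a state, this law is diagonal by (R2) and (R3).

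$2\Rightarrow1$. Let $f(x,U)$ and $g(x,V)$ be dilations of $c$. Choose in $\mathbf C$ a conditional of $V$ given $x$ and $y=g(x,V)$, and a dilation $h(x,y,E)$ of this conditional. With $U,E$ independent, put
$$V_x=h(x,f(x,U),E).$$
For each $x$, the pair $(V_x,f(x,U))$ has the law of $(V,g(x,V))$. Hence $V_x$ has the law of $V$, and $f(x,U)=g(x,V_x)$ almost surely. By 2, the variables $V_{x_1},\dots,V_{x_k}$ coincide almost surely. This proves 1. ∎

### 3.3 Invariance of posteriors

The following lemma generalises the example of Section 1.1.

**Lemma 6.** *Let $\mathbf C$ have conditioning and a counterfactual rule. Let $\beta\colon\Theta\to Z$ and $k\colon\Theta\otimes A\otimes Z\to X$ be in $\mathbf C$. Fix $\theta,a,a'$ and draw*
$$Z\sim\beta(\theta),\qquad (X,X')\sim\hat k\big((\theta,a,Z),(\theta,a',Z)\big).$$
*Then, almost surely,*
$$\Pr(Z\in\cdot\mid X)=\Pr(Z\in\cdot\mid X').\tag{1}$$
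*This remains true if $\beta(\theta)$ is first conditioned on an event of positive probability.*

*Proof.* Let $j\colon\Theta\otimes A\to Z\otimes X$ draw $Z$ from $\beta$, draw $X$ from $k$, and return both. By (R2) and (R3), the law of $((Z,X),(Z,X'))$ is $\hat j((\theta,a),(\theta,a'))$.

The same channel $j$ can be written in $\mathbf C$ as its $X$-marginal followed by a conditional $r\colon\Theta\otimes A\otimes X\to Z$. Apply (R3) to this factorisation. It shows that, given $(X,X')$, the two $Z$-outputs have law $\hat r((\theta,a,X),(\theta,a',X'))$. By (R1) its marginals are $r(\theta,a,X)$ and $r(\theta,a',X')$. The two outputs are equal, so these marginals are equal almost surely. This is (1).

Conditioning on an event $Z\in B$ restricts both sides of (1) to $B$ and renormalises them. ∎

## 4 The characterisation

**Theorem 7.** *Let $\mathbf C$ be a theory with conditioning and a counterfactual rule, and let $\omega$ be a distribution of $\mathbf C$ on $X_1\times\dots\times X_n$, with $n\ge2$.*

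1. *If $\omega$ is positive, then it is essentially Gaussian.*
2. *If $\omega$ is dominated, there are countably valued Borel labels $J_i(X_i)$, each almost surely also a function of $X_{-i}$, with the following property. Conditioned on any value of $(J_1,\dots,J_n)$ of positive probability, $\omega$ is essentially Gaussian.*

The proof occupies Section 5. For positive laws the converse holds.

**Theorem 8.** *Every positive, essentially Gaussian law is a distribution of some theory with conditioning and a counterfactual rule.*

*Proof.* See Appendix B. ∎

The rule itself is also determined on the Gaussian statistics.

**Theorem 9.** *In the setting of Theorem 7, let $\omega$ be a positive distribution on $X\times Y$, and let $c$ be a conditional in $\mathbf C$ of $Y$ given $X$. The Gaussian statistic $S_Y$ can be chosen so that, for all $x,x'$ in a set of full measure, $(Y,Y')\sim\hat c(x,x')$ satisfies*
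$$S_Y(Y')-\mathbb E_{c(x')}S_Y=S_Y(Y)-\mathbb E_{c(x)}S_Y\quad\text{almost surely.}$$
*Any parameter $\theta$ defining $\omega$ is held fixed in both worlds.*

*Proof.* See Appendix C. ∎

**Corollary 10.** *Let $\mathbf C$ have conditioning and a counterfactual rule, and let $\omega$ be a distribution of $\mathbf C$ on $X\times Y$ with $X$ countable. The conditional laws of $Y$ given any two values of $X$ of positive probability are equal or mutually singular.*

*Proof.* Such a law is always dominated. A Gaussian variable with countable range is constant, so Theorem 7 makes $X$ and $Y$ independent given the labels. The labels are almost surely functions of $X$ alone and also of $Y$ alone. Values of $X$ with the same labels therefore give equal laws, and values with different labels give singular laws. ∎

**Corollary 11.** *Let $\mathbf C$ be a functional theory with conditioning and no counterfactual rule. The last condition holds, for example, if some positive distribution of $\mathbf C$ is not essentially Gaussian. For every $\varepsilon>0$ there are a constant channel in $\mathbf C$, inputs $x,x'$ and two functional dilations such that $\Pr(Y_x\ne Y_{x'})$ is zero in one and exceeds $1-\varepsilon$ in the other.*

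*Proof.* Condition 2 of Proposition 5 fails. So some channel that discards its input and prepares a state has a dilation with $\Pr(f(x,U)\ne f(x',U))=\delta>0$. Feed the input to $N$ independent copies of this dilation. The probability becomes $1-(1-\delta)^N$. The resulting channel also has the dilation that ignores its input and returns its noise. ∎

**Remark 12.** Conditioning cannot be dropped from Theorem 7. A channel of $\mathbf{Lin}$ determines $M$ and the law of $U$, so sharing $U$ between worlds defines a rule, whatever the law of $U$. The same construction gives the rule on $\mathbf{Gauss}$.

## 5 From counterfactuals to Gaussians

In this section $\mathbf C$ has conditioning and a counterfactual rule. Channels built from a distribution $c(\theta)$ have an additional input $\Theta$. We hold it at $\theta$ in both worlds and omit it from the notation.

### 5.1 Repeated observations

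Let $\omega$ be a dominated distribution of $\mathbf C$ on $X\times Y$. Write $p,q$ for its marginals and $L$ for a finite Borel density relative to $p\otimes q$.

Within $\mathbf C$ we can draw $X\sim p$ and then $m$ conditionally independent copies of $Y$. Let $k_m\colon Y^m\to X$ be a conditional in $\mathbf C$ of $X$ given these copies. Put
$$\rho(y_1,\dots,y_m)=\int\prod_jL(x,y_j)\,p(dx).$$
For $q^m$-almost every $\mathbf y$ with $\rho(\mathbf y)>0$, the value $\rho(\mathbf y)$ is finite and
$$k_m(\mathbf y)(dx)=\rho(\mathbf y)^{-1}\prod_jL(x,y_j)\,p(dx).\tag{2}$$
For $m\ge2$, call $a\in Y^{m-1}$ *typical* if this holds at $(a,z)$ for almost every $z$ with $\rho(a,z)>0$. Almost every $a$ is typical.

Let $a,a'$ be typical, and let $B\subseteq Y$ be a set of positive measure on which $\rho(a,\cdot)$ and $\rho(a',\cdot)$ are positive. Draw
$$Z\sim q(\cdot\mid B),\qquad (X,X')\sim\hat k_m\big((a,Z),(a',Z)\big).\tag{3}$$
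By (2), the posterior density of $Z$ given $X$ is proportional to $L(X,z)/\rho(a,z)$ on $B$. Lemma 6 therefore gives, almost surely, a number $\lambda=\lambda(X,X')\in(0,\infty)$ with
$$\frac{L(X',z)}{\rho(a',z)}=\lambda\,\frac{L(X,z)}{\rho(a,z)}\qquad\text{for almost every }z\in B.\tag{4}$$
The proof of Theorem 7 uses the rule only through this identity.

**Lemma 13.** *Up to null sets, $X$ and $Y$ have countable partitions $(X^{(j)})$ and $(Y^{(j)})$ such that $L>0$ on each $X^{(j)}\times Y^{(j)}$ and $L=0$ elsewhere.*

*Proof.* Put $E_y=\{x:L(x,y)>0\}$, regarded through its indicator as a point of the separable space $L^1(p)$. Almost every $y$ has three properties: it is typical for $m=2$, it has $p(E_y)>0$, and $E_y$ lies in the support of the law of $E_Y$.

Let $a,a'$ have these properties, with $p(E_a\cap E_{a'})>0$. Let $B$ consist of the $z$ for which $E_z$ meets both $E_a$ and $E_{a'}$ in positive measure. It contains every $z$ with $E_z$ sufficiently close to $E_a$ or to $E_{a'}$. Hence $q(B)>0$, and both sets are limits of sets $E_z$ with $z$ in any given conull subset of $B$.

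By (4) and Fubini's theorem, for almost every $z\in B$ we have $1_{E_z}(X)=1_{E_z}(X')$ almost surely. The laws of $X$ and $X'$ are absolutely continuous with respect to $p$, so we may let $E_z\to E_a$. Since $X\in E_a$ almost surely, the same holds for $X'$.

Given $Z=z$, the law of $X'$ is equivalent to $p$ restricted to $E_{a'}\cap E_z$. Thus $E_{a'}\cap E_z\subseteq E_a$ up to null sets, for almost every $z\in B$. Letting $E_z\to E_{a'}$ gives $E_{a'}\subseteq E_a$, and symmetry gives equality.

So the sets $E_y$, for $y$ in a conull set, are equal or disjoint up to null sets. There are countably many, since they have positive measure. They cover $X$ up to a null set, since $\int L(x,y)\,q(dy)=1$ almost everywhere. Take them as the $X^{(j)}$, and let $Y^{(j)}$ consist of the $y$ with $E_y=X^{(j)}$. ∎

We call the rectangles $X^{(j)}\times Y^{(j)}$ the *blocks* of $\omega$.

### 5.2 Likelihood spaces

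Consider any law on $X\times Y$ with density proportional to $e^{K}$ relative to a product $p\otimes q$ of probability measures, where $K$ is finite and Borel. Let $L^0(p)/\mathbb R$ be the space of measurable functions modulo null sets and constants, with the topology of convergence in probability. It is a Polish vector space. Define the Borel map
$$t\colon Y\to L^0(p)/\mathbb R,\qquad t(y)=[K(\cdot,y)].$$
Let $Y_{\rm s}$ be the conull set of $y$ for which $t(y)$ lies in the support of the law of $t$ under $q$.

**Definition 14.** The *likelihood space* $V$ is the closed linear span of the differences $t(y)-t(y')$ with $y,y'\in Y_{\rm s}$. The space $W\subseteq L^0(q)/\mathbb R$ is defined by exchanging $X$ and $Y$.

Two probability measures $\nu,\nu'\ll p$ are *translates* if they have a coupling $(X,X')$ under which $\xi(X')-\xi(X)$ is almost surely constant for each $\xi\in V$. We say that $V$ is *Gaussian under* a finite measure if its elements are jointly Gaussian under the normalised measure.

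We use four elementary facts.

- **(F1)** $V$ is the smallest closed subspace that contains $t(y)-t(y')$ for almost every $(y,y')$. It is unchanged if functions of $x$ alone or $y$ alone are added to $K$.
- **(F2)** For any coupling of two measures $\nu,\nu'\ll p$, the $\xi$ with $\xi(X')-\xi(X)$ almost surely constant form a closed subspace.
- **(F3)** Let $S=(\xi_1,\xi_2,\dots)$ be Borel representatives of a dense sequence in $V$. By (F2) and disintegration over $S$, two measures are translates exactly when their laws of $S$ agree after each coordinate is centred at its lower median. Being translates is therefore a Borel equivalence relation.
- **(F4)** Suppose $V$ is Gaussian under $\nu$, and let $\zeta\in V$. Then $e^\zeta\nu$ is finite, and after normalisation it is a translate of $\nu$ in which each $\xi$ is shifted by $\operatorname{Cov}_\nu(\xi,\zeta)$.

Return to the distribution $\omega$. Choose $L$ positive on the blocks and zero elsewhere. Fix one block and now write $X,Y,p,q$ for its sides and their normalised marginals, and $K=\log L$. Note that $\int e^{K(x,y)}q(dy)$ is almost everywhere constant, and likewise with the variables exchanged.

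**Lemma 15.** *For $m\ge2$ and almost every $u\in Y^{m-1}$, the measures $k_m(y,u)$, for $y$ in a conull set, are translates of one another.*

*Proof.* Take typical $a,a'$ and use (3) with $B$ the whole of $Y$. Take logarithms in (4) and subtract its instances at $z$ and $z'$. This removes $\lambda$. By Fubini's theorem, for almost every $(z,z')$, the function $\xi=t(z)-t(z')$ has
$$\xi(X')-\xi(X)\quad\text{almost surely constant.}\tag{5}$$
By (F1) and (F2), this holds for all $\xi\in V$.

Conditioning on $Z$ and using (F3), we find that $k_m(a,z)$ is a translate of $k_m(a',z)$ for almost every $z$. Fix $a'$, write $(a,z)=(y,u)$, and apply Fubini's theorem. The reference measure $k_m(a',z)$ does not depend on $y$, which gives the claim. ∎

### 5.3 Translation in both directions

The translation property in one direction does not imply normality. For instance, tilting the weights $e^{-j^2/2}$ on $\mathbb Z$ by $e^{j}$ translates them. The central step is that the property in both directions excludes such lattices, in any dimension.

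**Proposition 16.** *Let $\pi$ be any positive law on $X\times Y$, with likelihood spaces $V$ and $W$. Suppose that the conditional laws $P_y$ of $X$, for $y$ in a conull set, are translates of one another. Suppose the same for the conditional laws of $Y$, relative to $W$. Then $V$ is Gaussian under $P_y$ for almost every $y$.*

*Proof.* See Appendix A. ∎

Lemma 15 supplies this hypothesis when there are at least two observations. We next extrapolate to the case of no observations. Fix $y_*\in Y_{\rm s}$ and put
$$\nu_m=e^{mK(\cdot,y_*)}p.$$

**Proposition 17.** *On each block of a dominated distribution of $\mathbf C$, the following hold, with $S$ as in (F3).*

1. *For $y=y_*$ and for almost every $y$, the function $K(\cdot,y)$ is almost everywhere a function of $S$. In particular $X\perp\!\!\!\perp Y\mid S$.*
2. *The measures $\nu_0=p$, $\nu_1$ and $\nu_2$ are finite, and $V$ is Gaussian under each.*

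*Proof.* Let $X_1,X_2$ be conditionally independent copies of $X\sim p$ given $S$. A function is almost everywhere a function of $S$ exactly when it agrees almost surely at $X_1$ and $X_2$. Every element of $V$ does so. By Fubini's theorem, almost surely
$$K(X_1,y)-K(X_2,y)=K(X_1,y_*)-K(X_2,y_*)\quad\text{for almost every }y.$$
Since $\int e^{K(x,y)}q(dy)$ is constant, the right side vanishes. This proves 1.

For $m\in\{2,3\}$, $u\in Y^{m-1}$ and $x'\in X$, consider the measure
$$\exp\Big(K(x,y)+\sum_jK(x,u_j)+K(x',y)\Big)\,p(dx)\,q(dy).$$
Its mass is integrable over $(u,x')$, so it can be normalised for almost every $(u,x')$. Its likelihood spaces are $V$ and $W$, by (F1). Its conditional laws of $X$ are the $k_m(y,u)$. Its conditional laws of $Y$ are the corresponding posteriors given the two observations $x,x'$.

Apply Lemma 15 on both sides, and then Proposition 16. We obtain a tuple $(y,u)\in Y_{\rm s}^m$ satisfying (2) such that $V$ is Gaussian under $k_m(y,u)$. The measure $\nu_m$ is a tilt of this one by an element of $V$. By (F4), $\nu_2$ and $\nu_3$ are finite and $V$ is Gaussian under both.

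Put $f=d\nu_3/d\nu_2=e^{K(\cdot,y_*)}$ and $f_j=\mathbb E_{\nu_2}[f\mid\xi_1,\dots,\xi_j]$. Up to a constant, $f_j$ is the density between two equivalent finite-dimensional Gaussian laws. It is therefore the exponential of a polynomial of degree at most two in $\xi_1,\dots,\xi_j$. By part 1 and martingale convergence, $f_j\to f$ almost surely.

Since $f^{-2}\nu_2=p$, both $f^{-1}$ and $f^{-2}$ are $\nu_2$-integrable. For $r\in\{1,2\}$, Jensen's inequality gives
$$f_j^{-r}\le\mathbb E_{\nu_2}[f^{-r}\mid\xi_1,\dots,\xi_j].$$
So the $f_j^{-r}$ are uniformly integrable, and $f_j^{-r}\nu_2\to\nu_{2-r}$ in total variation.

A Gaussian family stays Gaussian when it is reweighted by an integrable exponential of a quadratic polynomial in finitely many of its members. Thus $V$ is Gaussian under each $f_j^{-r}\nu_2$, and hence under the limit. ∎

### 5.4 Several variables

*Proof of Theorem 7.* For each $i$, the law of the pair $(X_i,X_{-i})$ is dominated. Let $L_i$ be its density, $q_i$ the law of $X_{-i}$, and $J_i$ the index of its block. By Lemma 13, $J_i$ is almost surely a function of $X_i$ and also of $X_{-i}$. On each block, Proposition 17 gives a sequence $S_i$ in the likelihood space $V_i$ with $X_i\perp\!\!\!\perp X_{-i}\mid S_i$. This independence persists when we also condition on the other labels, since they are functions of $X_{-i}$.

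It remains to show joint normality. Given $\mathbf X=(X_1,\dots,X_n)$, draw $Y_1,\dots,Y_n$ independently, with $Y_i$ following the conditional law of $X_{-i}$ given $X_i$. The law of $(\mathbf X,\mathbf Y)$ is a distribution of $\mathbf C$. It has density $\prod_iL_i(x_i,y_i)$ relative to $\omega\otimes q_1\otimes\dots\otimes q_n$. As a law of two variables it is therefore dominated, and its blocks correspond to the values of $(J_1,\dots,J_n)$ of positive probability.

On such a block the log density is $\sum_i\log L_i(x_i,y_i)$, up to a function of $\mathbf y$. Varying one $y_i$ at a time and using (F1), we see that its likelihood space contains $\xi(X_i)$ for every $i$ and every $\xi\in V_i$. By Proposition 17 this space is Gaussian under $\omega$ conditioned on the labels. Hence $(S_1,\dots,S_n)$ is jointly Gaussian, which proves part 2.

If $\omega$ is positive, each pair $(X_i,X_{-i})$ has a single block. This gives part 1. ∎

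**Example 18.** Let $Y=\tanh X+U$, with $X,U$ independent standard Gaussians. The likelihood space $V$ is spanned by $\tanh X$, which is bounded and not constant. By Proposition 17, no theory with conditioning that contains this law has a counterfactual rule. So the additive-noise counterfactuals of this model cannot be extended compositionally to the models built from it by composition and conditioning.

## 6 Outlook

**Singular distributions.** Theorem 7 applies at every input of every channel, so it also constrains the conditional dependences within a singular law whenever they have a density. A description of the singular laws themselves is open. We have also not determined which joint laws of the labels $J_i$ can occur.

**Functional theories.** The theory constructed for Theorem 8 is not claimed to be functional. Finite-dimensional Gaussian laws lie in the functional theory $\mathbf{Gauss}$. It would be useful to know which other essentially Gaussian laws lie in a functional theory with conditioning and a rule.

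**Confounding.** Corollary 11 provides an unidentifiable counterfactual on the graph $X\to Y$. It does not prove the algorithm `id-cf` of Ref. [1] complete in every non-Gaussian theory. That would require counterexamples along arbitrary confounded paths.

## References

[1] R. Lorenz and S. Tull, "Causal models in string diagrams," arXiv:2304.07638.

[2] I. Shpitser and J. Pearl, "Complete identification methods for the causal hierarchy," *J. Mach. Learn. Res.* 9 (2008).

[3] E. Bareinboim, J. D. Correa, D. Ibeling and T. Icard, "On Pearl's hierarchy and the foundations of causal inference," in *Probabilistic and Causal Inference: The Works of Judea Pearl*, ACM, 2022.

[4] D. Ibeling and T. Icard, "A topological perspective on causal inference," arXiv:2107.08558.

[5] A. Nasr-Esfahany, M. Alizadeh and D. Shah, "Counterfactual identifiability of bijective causal models," arXiv:2302.02228.

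[6] H. Dance and B. Bloem-Reddy, "Counterfactual cocycles: a framework for robust and coherent counterfactual transports," arXiv:2405.13844.

[7] Y. Chen and D. Du, "Exogenous isomorphism for counterfactual identifiability," arXiv:2505.02212.

[8] M. Braun, A. Daoud and J. M. Peña, "Symmetries of counterfactuals: identification and testability of counterfactual maps from covariate heterogeneity," arXiv:2611.22948.

[9] M. Oberst and D. Sontag, "Counterfactual off-policy evaluation with Gumbel-max structural causal models," ICML, 2019.

[10] L. De Lara and L. Ganassali, "What is a good matching of probability measures? A counterfactual lens on transport maps," arXiv:2509.16027.

[11] L. De Lara, "Canonical representations of Markovian structural causal models: a framework for counterfactual reasoning," arXiv:2507.16370.

[12] A. M. Kagan, Yu. V. Linnik and C. R. Rao, *Characterization Problems in Mathematical Statistics*, Wiley, 1973.

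[13] T. S. Ferguson, "Location and scale parameters in exponential families of distributions," *Ann. Math. Statist.* 33 (1962).

[14] K. Cho and B. Jacobs, "Disintegration and Bayesian inversion via string diagrams," *Math. Struct. Comput. Sci.* 29 (2019).

[15] T. Fritz, "A synthetic approach to Markov kernels, conditional independence and theorems on sufficient statistics," *Adv. Math.* 370 (2020).

[16] Le Baron O. Ferguson, *Approximation by Polynomials with Integral Coefficients*, AMS, 1980.

[17] V. I. Bogachev, *Gaussian Measures*, AMS, 1998.

## Appendix A. Proof of Proposition 16

We first obtain the Gaussian formula for exponential moments on an additive group of log-likelihood ratios. We then show that this group approximates enough fractions of its own elements to determine the law.

Write $\pi\propto e^K\,p\otimes q$ and $P_y\propto e^{K(\cdot,y)}p$. Choose a conull Borel set $Y_0\subseteq Y_{\rm s}$ on which the $P_y$ are defined and are translates of one another. Fix any $y_0\in Y_0$ and put
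$$P=P_{y_0},\qquad g_y=t(y)-t(y_0)\quad(y\in Y_0).$$
Let $G\subseteq V$ be the additive group generated by the $g_y$. We show that $V$ is Gaussian under $P$.

**Step 1: a quadratic form on $G$.** In this step expectations are under $P$. The symbol $\Phi(\xi)$ denotes an arbitrary nonnegative Borel function of finitely many $\xi\in G$, with fixed representatives.

We claim that, for each $g\in G$, the function $e^g$ is integrable and there are numbers $Q(\xi,g)$ with
$$\mathbb E[e^g\Phi(\xi)]=\mathbb E[e^g]\;\mathbb E\big[\Phi(\xi+Q(\xi,g))\big].\tag{6}$$
Such numbers are unique, since no law on $\mathbb R$ is invariant under a nonzero shift.

The claim holds for $g_y$, because $P_y\propto e^{g_y}P$ is a translate of $P$. If it holds for $g$, then for any $g'\in G$ we may apply (6) to $e^{g'}\Phi$ and obtain
$$\mathbb E[e^{g+g'}\Phi(\xi)]=e^{Q(g',g)}\,\mathbb E[e^g]\;\mathbb E\big[e^{g'}\Phi(\xi+Q(\xi,g))\big].$$
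Taking $g'=-g$ proves the claim for $-g$. If the claim holds for $g'$, this identity proves it for $g+g'$, with $Q$ additive in its second argument. So the claim holds on all of $G$.

Taking $\Phi=1$ gives $\mathbb Ee^{g+g'}=e^{Q(g',g)}\,\mathbb Ee^g\,\mathbb Ee^{g'}$. Thus $Q$ is symmetric and biadditive. Write $Q(g)=Q(g,g)$, and from now on choose the representative of $g$ for which
$$\mathbb Ee^g=e^{Q(g)/2}.\tag{7}$$
These representatives depend additively on $g$. Since $\mathbb E\cosh g=e^{Q(g)/2}$, we have
$$Q(g)\ge0,\qquad \mathbb Eg^2\le2\big(e^{Q(g)/2}-1\big).\tag{8}$$

Let $\mathcal H$ be the real Hilbert space generated by $G$ with inner product $Q$. It is separable. Indeed, the functions $e^{g-Q(g)}$ are unit vectors in the separable space $L^2(P)$, with inner products $e^{-Q(g-g')/2}$.

Exchanging $X$ and $Y$ gives a conull set $X_0$, elements $h_x\in W$ for $x\in X_0$, the group $H$ they generate, and a form $R$ on $H$.

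**Step 2: regression preserves the groups.** For $g\in G$, let $Mg\in L^0(q)/\mathbb R$ be the class of the Borel function
$$y\mapsto Q(g,g_y)=\mathbb E_{P_y}g-\mathbb E_Pg.$$
We claim that $Mg\in H$. By additivity we may take $g=g_v$ with $v\in Y_0$.

Let $(X,X')$ be a coupling that exhibits $P_v$ as a translate of $P$. For each $y\in Y_0$, almost surely
$$Q(g_y,g_v)=K(X',y)-K(X,y)-K(X',y_0)+K(X,y_0).$$
By Fubini's theorem, there is one value $(x,x')\in X_0^2$ of $(X,X')$ for which this holds for almost every $y$. Since $Q$ is symmetric, $Mg_v=h_{x'}-h_x\in H$.

Likewise $x\mapsto R(h,h_x)$ defines a homomorphism $M'\colon H\to G$. Put $T=M'M\colon G\to G$.

**Step 3: $T$ is a positive contraction.** In this step $(X,Y)\sim\pi$. Define
$$U_g=g(X)-Q(g,g_Y),\qquad U'_h=h(Y)-R(h,h_X).$$
Given $Y$, the family $(U_g)_{g\in G}$ has the law of $(g)_{g\in G}$ under $P$. Let $\Phi(\xi,\eta)$ be a nonnegative function of finitely many $\xi(X)$ and $\eta(Y)$, with $\xi\in G$ and $\eta\in H$. By (6) and (7),
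$$\mathbb E[e^{U_g}\Phi(\xi,\eta)]=e^{Q(g)/2}\,\mathbb E\big[\Phi(\xi+Q(\xi,g),\eta)\big].$$
The corresponding identity holds for $U'_h$. Now $U'_h=h(Y)-(M'h)(X)$ up to a constant. Applying the two identities in turn gives
$$\mathbb E[e^{U_g+U'_h}\Phi(\xi,\eta)]=e^{D(g,h)/2}\,\mathbb E\big[\Phi(\xi+Q(\xi,g),\,\eta+R(\eta,h))\big],\tag{9}$$
where
$$D(g,h)=Q(g)+R(h)-2Q(M'h,g).$$
Applying them in the opposite order shows that $Q(M'h,g)=R(h,Mg)$. Moreover $e^{D(g,h)/2}=\mathbb E\cosh(U_g+U'_h)\ge1$. Hence
$$Q(Tg,g')=R(Mg,Mg'),\qquad 0\le D(g,Mg)=Q(g)-Q(Tg,g).$$
So $T$ extends to a self-adjoint operator on $\mathcal H$ with $0\le T\le1$.

**Step 4: the ends of the spectrum.** Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto $\ker T$ and $\ker(1-T)$. Fix $g\in G$.

First put $g_n=T^ng\in G$. Then $g_n\to\Pi_1g$ and $D_n:=D(g_n,Mg_n)\to0$. By (9), the function
$$\exp\big(U_{g_n}+U'_{Mg_n}-D_n/2\big)$$
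has mean $1$ and second moment $e^{D_n}$, so it tends to $1$ in $L^2(\pi)$. Reweighting $\pi$ by it shifts the law of $g(X)$ by $Q(g,g_n)$, which tends to $\|\Pi_1g\|^2$. That law is therefore invariant under the limiting shift. Hence $\Pi_1g=0$.

Next put $g_n=(1-T)^ng\in G$. Then $g_n\to\Pi_0g$ and $R(Mg_n)=Q(Tg_n,g_n)\to0$. By (8) for $H$, the classes $Mg_n$ tend to zero in $L^0(q)/\mathbb R$. Their representatives $y\mapsto Q(g_n,g_y)$ converge pointwise to $\langle g,\Pi_0g_y\rangle$. This function of $y$ is therefore almost everywhere constant.

Letting $g$ range over a countable dense subset of $G$, we find a conull set $Y_1\subseteq Y_0$ on which $\Pi_0g_y$ is constant. Put
$$G_1=\{g\in G:\Pi_0g=0\}.$$
This group contains $g_y-g_{y'}$ for all $y,y'\in Y_1$, so its span is dense in $V$ by (F1). The spectral measure of each $g\in G_1$ is carried by the open interval $(0,1)$.

**Step 5: division by integers.** Fix $g\in G_1$ and an integer $b\ge1$. We use Kantorovich's device of rounding the coefficients of Bernstein polynomials (see Ref. [16]). Put
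$$\varphi_n(\tau)=\sum_{j=0}^n\left\lfloor\frac1b\binom nj\right\rfloor\tau^j(1-\tau)^{n-j}.$$
These polynomials have integer coefficients. On $[0,1]$ they satisfy
$$0\le\frac1b-\varphi_n(\tau)\le\min\Big\{\frac1b,\ (n+1)\max(\tau,1-\tau)^n\Big\}.$$
Thus $g_n=\varphi_n(T)g$ belongs to $G$, and $g_n\to g/b$ in $\mathcal H$ by dominated convergence.

Applying (8) to $bg_n-g\in G$ shows that $g_n\to g/b$ in $L^2(P)$. The moments $\mathbb E_Pe^{2g_n}=e^{2Q(g_n)}$ are bounded. We may therefore pass to the limit in (7):
$$\mathbb E_Pe^{g/b}=e^{Q(g)/(2b^2)}.$$
This holds for every $g\in G_1$ and every $b$. So the Laplace transform of any finite family in $G_1$ is Gaussian at all rational points. By convexity it is finite and continuous everywhere, and the family is Gaussian.

Limits in probability of Gaussian vectors are Gaussian. Hence $V$ is Gaussian under $P$. ∎

## Appendix B. Proof of Theorem 8

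By Gram–Schmidt we may assume that $S_i$ is a standard Gaussian vector in $\mathbb R^{d_i}$. Let $p_i$ be the law of $X_i$, and let $\kappa_i$ be its conditional law given $S_i$. Since $\omega$ is positive, the joint law of the $S_i$ is equivalent to a standard Gaussian.

We use two facts from Ref. [17]. Both are elementary in finite dimension.

- By the Feldman–Hájek theorem, a Gaussian law on $\mathbb R^d$, $d\le\infty$, is equivalent to the standard one exactly when it is $N(b,\Sigma)$ with $b\in\ell^2$, with $\Sigma$ positive and invertible, and with $\Sigma-1$ Hilbert–Schmidt. Call such a $\Sigma$ *admissible*.
- For a Hilbert–Schmidt operator $B$, the series $B\sigma=\sum_k\sigma_kBe_k$ converges almost surely under these laws. We give it the value zero where it diverges. For each $b\in\ell^2$ we have $B(\sigma+b)=B\sigma+Bb$ almost surely.

Call a Borel map $X_i\to\ell^2$ *affine* if it equals $b+BS_i$ almost everywhere under $p_i$, for some such $b$ and $B$.

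**The theory.** The objects are the finite products of the $X_i$, which we regard as distinct types. A channel with input $x=(x_1,\dots,x_r)$ has finitely many *fresh variables* $F_j$, each of some type $i(j)$, and acts as follows.

1. Draw $\sigma=(\sigma_j)_j=\mu(x)+\varepsilon$, with $\sigma_j\in\mathbb R^{d_{i(j)}}$. Here $\varepsilon\sim N(0,\Sigma)$ with $\Sigma$ admissible, and $\mu(x)$ is a constant in $\ell^2$ plus a sum of affine maps of the individual inputs.
2. Draw $F_j\sim\kappa_{i(j)}(\sigma_j)$ independently.
3. Return a specified list of inputs and fresh variables, in which every fresh variable occurs.

For every $x$, the fresh variables have a law equivalent to $\bigotimes_jp_{i(j)}$, and $S_{i(j)}(F_j)=\sigma_j$ almost surely. The class contains $\omega$, identities, swaps, copying and discarding. It is closed under parallel composition.

In a sequential composite, the second stage draws $\sigma'=B\sigma+\mu'(x)+\varepsilon'$ almost surely, with $B$ Hilbert–Schmidt and $\mu'$ of the form in 1. Hence
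$$(\sigma,\sigma')=\big(\mu(x),\,B\mu(x)+\mu'(x)\big)+\big(\varepsilon,\,B\varepsilon+\varepsilon'\big).\tag{10}$$
The mean has the required form and the noise has admissible covariance. Dropping unused fresh variables preserves both properties. So the class is a theory.

**Conditioning.** To condition on some outputs, split $\sigma=(\sigma^1,\sigma^2)$ according to whether the fresh variable occurs among those outputs. The observed values determine $\sigma^1$ through the maps $S_i$, and carry no further information about $\sigma^2$. Given them, $\sigma^2$ is Gaussian with mean
$$\mu^2(x)+\Sigma_{21}\Sigma_{11}^{-1}\big(\sigma^1-\mu^1(x)\big)$$
and covariance $\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. The regression operator is Hilbert–Schmidt and this covariance is admissible. Outputs that repeat an observed fresh variable become copies of an input. So a conditional exists in the theory.

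**The rule.** Realise each $\kappa_i$ as a Borel function of its input and a uniform random variable. Define $\hat c(x,x')$ by running the procedure at $x$ and at $x'$, with the same $\varepsilon$ and the same uniform variables.

This depends only on the channel. Indeed, the channel determines which outputs copy which inputs, which outputs share a fresh variable, and then $\mu$ and $\Sigma$. The only exceptions are constant outputs, and these have a unique coupling.

Conditions (R1) and (R2) are immediate, as is (R3) for parallel composition. For sequential composition, (10) holds almost surely in both worlds with the same noise, which gives (R3). ∎

## Appendix C. Proof of Theorem 9

There is one block, and we use the notation of Section 5. Take $S_Y$ to be a dense sequence in $W$. It suffices to show that $\eta(Y')-\eta(Y)$ is almost surely constant for every $\eta\in W$, since the constant must then be the difference of the means. Recall that convergence in probability and in $L^2$ agree on a Gaussian space.

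By Proposition 17 and (F4), applied on the $Y$ side, $W$ is Gaussian under $q$ and under $c(x)$ for all $x$ in a conull set. On that set we may assume that $c(x)$ is equivalent to $q$, and that its covariance on $W$ does not depend on $x$. Fix $x,x'$ in this set.

For $\xi\in V$ and $y\in Y_{\rm s}$, put
$$\mu_\xi(y)=\operatorname{Cov}_{\nu_2}\big(\xi,\,t(y)-t(y_*)\big).$$
Then $\mu_\xi\in W$. This follows from the Fubini argument in Step 2 of Appendix A, applied to the translates $\nu_2$ and $e^\xi\nu_2$. Also, by (F4), $V$ is Gaussian under $k_2(y,z)$ with fixed covariance, and $\xi$ has mean $\mu_\xi(y)+\mu_\xi(z)$ up to a constant, whenever $y,z\in Y_{\rm s}$ satisfy (2).

Draw $(Y,Y')\sim\hat c(x,x')$ and an independent $Z\sim q$. Then draw
$$(\tilde X,\tilde X')\sim\hat k_2\big((Y,Z),(Y',Z)\big).$$
Both $Y$ and $Y'$ are almost surely typical and in $Y_{\rm s}$. Apply (5) conditionally on $(Y,Y')$ and compare means. This gives
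$$\xi(\tilde X')-\xi(\tilde X)=\mu_\xi(Y')-\mu_\xi(Y)\qquad(\xi\in V).\tag{11}$$

We show that the left side is constant. By (R3) and Lemma 6, applied to the channel $k_2\circ(c\otimes\mathrm{id})$,
$$\mathbb E[\eta(Z)\mid\tilde X]=\mathbb E[\eta(Z)\mid\tilde X']\qquad(\eta\in W).\tag{12}$$
In the first world,
$$\xi(\tilde X)=\mu_\xi(Y)+\mu_\xi(Z)+\varepsilon_\xi,$$
where $(\varepsilon_\xi)$ is Gaussian and independent of $(Y,Z)$. Hence the $\xi(\tilde X)$ and the $\eta(Z)$ are jointly Gaussian, with covariances that do not depend on $x$.

By Proposition 17, the posterior of $Z$ depends on $\tilde X$ only through $S(\tilde X)$. The law of $\tilde X$ is equivalent to $p$, so $V$ is a Hilbert space under its covariance. Gaussian regression now gives
$$\mathbb E[\eta(Z)\mid\tilde X]=(A\eta)(\tilde X)+\text{constant},$$
where $A\eta\in V$ is determined by
$$\operatorname{Cov}\big((A\eta)(\tilde X),\xi(\tilde X)\big)=\operatorname{Cov}_q(\eta,\mu_\xi)\qquad(\xi\in V).$$
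The same map $A$ serves in the second world. By (12), $(A\eta)(\tilde X')-(A\eta)(\tilde X)$ is constant.

The range of $A$ is dense. If $\xi$ is orthogonal to it, then taking $\eta=\mu_\xi$ shows that $\mu_\xi$ is almost everywhere constant. By (F1), $\xi$ is then $\nu_2$-uncorrelated with all of $V$, so $\xi=0$. By (F2), both sides of (11) are constant for every $\xi\in V$.

Thus the random element $t(Y')-t(Y)$ of the separable Hilbert space $(V,\operatorname{Cov}_{\nu_2})$ has constant inner product with every $\xi$. It is therefore almost surely constant. By Fubini's theorem, for almost every $(x_1,x_2)$ the function $\eta=K(x_1,\cdot)-K(x_2,\cdot)$ has $\eta(Y')-\eta(Y)$ almost surely constant. By (F1) and (F2) for $W$, this extends to all $\eta\in W$. ∎
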